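# Short Hardness Proofs for Box-Totally Dual Integral Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chervet, Grappe, Lacroix, Pisanu, and Wolfler Calvo showed that recognizing box-totally dual integral (box-TDI) polyhedra is co-NP-complete, and that integer programming over them is NP-hard. We give short proofs of both results. For recognition, we reduce directly from satisfiability. The hardness proofs use only linear programming duality and textbook facts on total unimodularity; membership in co-NP is a theorem of Cook. The same reduction reproves that recognizing integer polytopes, TDI systems, and box-TDI systems is co-NP-hard.

**Keywords:** Box-TDI polyhedron · Totally unimodular matrix · Satisfiability

## 1 Introduction

Many min-max theorems amount to the existence of integer dual solutions. A rational system $Ax\le b$ is *totally dual integral (TDI)* if the dual of $\max\{c^\top x: Ax\le b\}$ has an integer optimal solution whenever $c$ is integer and the maximum is finite. It is *box-TDI* if it is TDI after the addition of any bounds $\ell\le x\le u$, each rational or infinite. A polyhedron is *box-TDI* if at least one system describing it is box-TDI. We refer to Lancini and Pisanu [11] for a survey.

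Such integrality properties are hard to test. Papadimitriou and Yannakakis [12] established this for integer polytopes, and Ding, Feng, and Zang [4] for TDI and box-TDI systems. Chervet, Grappe, Lacroix, Pisanu, and Wolfler Calvo [1] then proved that deciding whether a rational system describes a box-TDI polyhedron is co-NP-complete. They also proved that integer programming over box-TDI polyhedra is NP-hard.

Their proof of the recognition theorem, the only earlier one we know of, has four ingredients:

- the characterization of box-TDI polyhedra by equimodular face-defining matrices [2];
- the characterization of box-TDI edge cover systems by quasi-bipartite graphs [4];
- the co-NP-completeness of recognizing quasi-bipartite graphs [4];
- an analysis of the faces of edge cover relaxations, to pass from systems to polyhedra.

**Contributions.** We prove both complexity theorems of [1] without any of these ingredients. As in [1], the reductions involve only small numbers, so hardness holds in the strong sense.

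For recognition, we turn a formula into a polytope. If the formula is unsatisfiable, the inequalities that are tight at any given point come from a bipartite graph, and box-TDIness follows. If it is satisfiable, an odd circuit of tight inequalities forces a bound to have dual multiplier $\frac12$, in every description of the polytope. For integer programming, we write the stable set problem so that the tight inequalities again form a totally unimodular matrix.

Several of the ideas are borrowed. The box-TDIness criterion we use is a special case of one in Schrijver's book [14, Theorem 5.35]. Encoding a solution of a hard problem as a fractional vertex goes back to [12]. Our chain of clauses with conflicts between opposite literals follows the standard reduction for paths avoiding forbidden pairs [6]. An odd circuit with one extra unit column is also the obstruction used in [1, Lemma 7]. The graph characterizations of [1, 4] are bypassed here, and we do not reprove them.

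**Outline.** Section 2 collects the tools. Section 3 presents the two constructions and determines when they are box-TDI. Section 4 derives the complexity results.

## 2 Preliminaries

### 2.1 Totally unimodular matrices

A matrix is *totally unimodular (TU)* if all its minors lie in $\{0,\pm1\}$. This property is preserved by taking a submatrix, by negating a column, and by appending a row or column that is zero or a signed unit vector. The *incidence matrix* of a graph has one row per edge, with a 1 in the columns of its two ends and 0 elsewhere.

**Theorem 1 (Hoffman and Kruskal [9], see [13, Chapter 19]).** *The incidence matrix of a bipartite graph is TU. If $M$ is TU and $c$ is integer, then $\{\lambda\ge\mathbf 0: M^\top\lambda=c\}$ is empty or contains an integer point.*

### 2.2 Systems and polyhedra

An inequality is *tight* at a point that satisfies it with equality. The *tight matrix* of a system at a feasible point consists of the coefficient rows of the inequalities tight there. We include a proof of the following special case of [14, Theorem 5.35].

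**Lemma 2.** *A rational system whose tight matrix is TU at every feasible point is box-TDI.*

*Proof.* Add any bounds to the system, and let $c$ be an integer objective whose maximum is finite and attained at $p$. Bounds contribute only signed unit rows, so the tight matrix $M$ of the enlarged system at $p$ is TU. By complementary slackness, the optimal dual solutions are the vectors $\lambda\ge\mathbf 0$ with $M^\top\lambda=c$, extended by zeros. One exists by duality, so an integer one exists by Theorem 1. □

The next result is needed only for membership in co-NP.

**Theorem 3 (Cook [3]).** *Deciding whether a given rational system describes a box-TDI polyhedron is in co-NP.*

## 3 Tight inequalities and box-TDIness

### 3.1 The polytope of a graph

Let $G=(V,E)$ be a simple graph, and fix an order on the two ends of each edge. Let $Q_G$ be the set of $(x,y)\in\mathbb R^V\times\mathbb R^E$ satisfying $\mathbf 0\le x\le\mathbf 1$, $\mathbf 0\le y\le\mathbf 1$, and

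$$x_u-y_e\le\tfrac23,\qquad x_v+y_e\le\tfrac53\qquad\text{for each } e=uv\in E.$$

**Theorem 4.** *The polytope $Q_G$ is box-TDI. The $x$-parts of its integer points are exactly the characteristic vectors of the stable sets of $G$.*

*Proof.* The two inequalities of an edge $uv$ are never both tight, since that would give $x_u+x_v=\frac73>2$. Fix a point of $Q_G$ and consider its tight rows other than bounds. Their restrictions to the $x$-columns are unit rows, and each $y$-column is zero or a signed unit vector. These rows therefore form a TU matrix, which stays TU when the tight bounds are appended. Lemma 2 gives the first claim.

At an integer point, the inequalities of $e=uv$ are equivalent to $x_u\le y_e\le 1-x_v$. Hence a vector $x\in\{0,1\}^V$ extends to an integer point of $Q_G$ if and only if $x_u+x_v\le1$ for every edge $uv$. □

### 3.2 The polytope of a formula

Let $\varphi$ be a formula in conjunctive normal form with clauses $C_1,\dots,C_m$, where $m\ge1$. We view clauses as sets of literals and write $\bar a$ for the negation of a literal $a$. Take real variables $x_0,\dots,x_m$, a variable $y_{j,a}$ for each $j$ and each $a\in C_j$, and one more variable $z$. Let $P_\varphi$ be the polytope defined by

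$$x_{j-1}+y_{j,a}\le 2j,\qquad x_j+y_{j,a}\le 2j\qquad\text{for } a\in C_j,\tag{1}$$

$$y_{i,a}+y_{j,\bar a}\le0\qquad\text{for } a\in C_i,\ \bar a\in C_j,\tag{2}$$

$$x_0+x_m+z\le1,\tag{3}$$

$$\mathbf 0\le x\le\mathbf 1,\qquad y\ge-2m\mathbf 1,\qquad z\ge0,\tag{4}$$

where $i$ and $j$ range over $1,\dots,m$. The right-hand sides in (1) give each clause its own interval of positive values. Indeed, since $\mathbf 0\le x\le\mathbf 1$, at every point of $P_\varphi$,

$$\text{if an inequality (1) containing } y_{j,a}\text{ is tight, then } 2j-1\le y_{j,a}\le 2j.\tag{5}$$

**Theorem 5.** *If $\varphi$ is unsatisfiable, then the system (1)–(4) is box-TDI. If $\varphi$ is satisfiable, then the polytope $P_\varphi$ is neither box-TDI nor integer.*

*Proof.* **Suppose that $\varphi$ is unsatisfiable.** Fix a point of $P_\varphi$; all values below are taken at this point. Let $H$ be the graph on the $x$- and $y$-variables in which two variables are adjacent when they appear together in a tight inequality (1) or (2). We show that $H+x_0x_m$ is bipartite.

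By (2), no two of the literals $a$ for which some $y_{j,a}$ is positive are opposite. Choose a truth assignment making all these literals true, and set

$$T=\{y_{j,a}: a\text{ is true}\}.$$

Every edge of $H$ has exactly one end in $T$. This follows from (5) for edges of type (1), and it is immediate for edges of type (2).

The assignment falsifies some clause $C_k$. By (5), no inequality (1) with $j=k$ is tight. Set

$$S=\{x_0,\dots,x_{k-1}\}\cup\{y_{j,a}: |y_{j,a}|\le 2k\}.$$

Every edge of $H$ has both ends or neither end in $S$. Indeed, by (5), an edge of type (1) has both ends in $S$ if $j<k$, and neither if $j>k$. The two ends of an edge of type (2) have the same absolute value.

The extra edge $x_0x_m$ has one end in $S$ and none in $T$. Thus every edge of $H+x_0x_m$ has exactly one end in the symmetric difference of $S$ and $T$, and this graph is bipartite.

Append to its incidence matrix a unit column for $z$, with the 1 in the row of $x_0x_m$, and then the rows of (4). The result is TU by Theorem 1, and it contains every tight row. By Lemma 2, the system is box-TDI.

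**Suppose that $\varphi$ is satisfiable.** Fix a satisfying assignment and choose a true literal $a_j$ in each clause $C_j$. For $0\le t\le\frac12$, define the point $p(t)$ by

$$x_0=\dots=x_m=t,\qquad y_{j,a_j}=2j-t,\qquad z=1-2t,$$

with all other $y$-variables equal to $-2m$. Each inequality (2) contains at most one chosen variable $y_{j,a_j}$, so it holds at $p(t)$. So do (1), (3), and (4), and hence $p(t)\in P_\varphi$.

Let $f=\sum_{j=0}^m x_j+\sum_{j=1}^m y_{j,a_j}$, so that $f(p(t))=m(m+1)+t$. Adding (3) to the $2m$ inequalities (1) that contain a chosen variable gives

$$2f+z\le 2m(m+1)+1,$$

with equality at every $p(t)$. Therefore $p(t)$ maximizes $f$ over $P_\varphi\cap\{z\ge1-2t\}$. Taking $t=\frac12$, the maximum of $f$ over $P_\varphi$ is not an integer, so $P_\varphi$ is not an integer polytope.

Now assume that some box-TDI system $Bw\le d$ describes $P_\varphi$, where $w=(x,y,z)$. Add the bound $z\ge\frac12$ and maximize $f$. The point $p(\frac14)$ is optimal. Take an integer optimal dual solution, with multipliers $\lambda\ge\mathbf 0$ for $Bw\le d$ and $\mu$ for the added bound. Then $f(w)+\mu z=\lambda^\top Bw$ for all $w$. By complementary slackness, $\lambda$ is supported on inequalities tight at $p(\frac14)$. Hence $p(\frac14)$ maximizes $f+\mu z$ over all of $P_\varphi$.

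However, the value of $f+\mu z$ at $p(t)$ is an affine function of $t$ with slope $1-2\mu$. This slope is nonzero because $\mu$ is an integer. So the maximum over $[0,\frac12]$ is not attained at $t=\frac14$, a contradiction. □

## 4 Complexity consequences

Both polytopes can be written down in polynomial time. We use the NP-hardness of the stable set and satisfiability problems [10].

### 4.1 Integer programming

By Theorem 4, an integer point of $Q_G$ that maximizes $\sum_{v\in V}x_v$ yields a maximum stable set of $G$. This gives the first theorem of [1].

**Corollary 6 (Chervet et al. [1, Corollary 14]).** *Maximizing a linear function over the integer points of a given box-TDI polyhedron is NP-hard.*

The decision version is in NP, as it is for all rational polyhedra [13, Chapter 17].

**Remark 7.** The proof in [1] shows instead that incidence matrices of graphs are *totally equimodular*: for each set of linearly independent rows, all nonzero maximal minors have the same absolute value. We do not need this fact, but it also has a short proof, based on the usual decomposition into components (compare [8]).

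Take linearly independent rows and discard the zero columns. The resulting matrix is block diagonal, with one block per component of the corresponding subgraph. A block with $r$ columns has at least $r-1$ rows by connectivity, and at most $r$ by independence. So it is either square or the incidence matrix of a tree, which is TU. Up to sign, a nonzero maximal minor is a product of nonzero maximal minors of the blocks. Its absolute value is therefore that of the product of the determinants of the square blocks.

### 4.2 Recognition

We now obtain the second theorem of [1], together with the shape of our hard instances.

**Corollary 8 (cf. Chervet et al. [1, Corollary 17]).** *Deciding whether a given rational system describes a box-TDI polyhedron is co-NP-complete. This remains true for polytopes $\{w\in\mathbb R^n: Aw\le b,\ w\ge\mathbf 0\}$ where $b$ has entries in $\{1,\dots,4n\}$, and $A$ is a $0/1$ matrix with three ones in one row and at most two in every other row.*

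*Proof.* The problem is in co-NP by Theorem 3. It is co-NP-hard because, by Theorem 5, $P_\varphi$ is box-TDI if and only if $\varphi$ is unsatisfiable.

To obtain the stated form, translate each $y$-coordinate by $2m$. A translation preserves box-TDIness: once the bounds are translated too, each dual program keeps its feasible set and its objective changes by a constant. □

The same polytope gives the following known results.

**Corollary 9 (Papadimitriou and Yannakakis [12], Ding et al. [4]).** *Given a rational system, it is co-NP-hard to decide whether it describes an integer polyhedron, whether it is TDI, and whether it is box-TDI.*

*Proof.* A box-TDI system is TDI, and a TDI system with integer right-hand side describes an integer polyhedron [5]. By Theorem 5, the system (1)–(4) thus has all three properties if $\varphi$ is unsatisfiable, and none of them otherwise. □

## Conclusion

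Both hardness results come from systems whose right-hand sides control which inequalities can be tight together. Since this control is essential to our reduction, it does not settle the complexity of recognizing box-TDI cones, a question raised in [2]. For simplicial cones, Grappe and Vallée [7] recently gave a polynomial-time algorithm.

## References

1. Chervet, P., Grappe, R., Lacroix, M., Pisanu, F., Wolfler Calvo, R.: Hard problems on box-totally dual integral polyhedra. Discrete Optimization **50**, 100810 (2023)
2. Chervet, P., Grappe, R., Robert, L.-H.: Box-total dual integrality, box-integrality, and equimodular matrices. Mathematical Programming **188**(1), 319–349 (2021)
3. Cook, W.: On box totally dual integral polyhedra. Mathematical Programming **34**(1), 48–61 (1986)
4. Ding, G., Feng, L., Zang, W.: The complexity of recognizing linear systems with certain integrality properties. Mathematical Programming **114**(2), 321–334 (2008)
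5. Edmonds, J., Giles, R.: A min-max relation for submodular functions on graphs. Annals of Discrete Mathematics **1**, 185–204 (1977)
6. Gabow, H.N., Maheshwari, S.N., Osterweil, L.J.: On two problems in the generation of program test paths. IEEE Transactions on Software Engineering **SE-2**(3), 227–231 (1976)
7. Grappe, R., Vallée, M.: Totally equimodular matrices: polarity and recognition. arXiv:2612.08847 (2026)
8. Grossman, J.W., Kulkarni, D.M., Schochetman, I.E.: On the minors of an incidence matrix and its Smith normal form. Linear Algebra and its Applications **218**, 213–224 (1995)
9. Hoffman, A.J., Kruskal, J.B.: Integral boundary points of convex polyhedra. In: Linear Inequalities and Related Systems, pp. 223–246. Princeton University Press (1956)
10. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum Press (1972)
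11. Lancini, E., Pisanu, F.: A horizon tour of box-total dual integrality. Computer Science Review **61**, 100928 (2026)
12. Papadimitriou, C.H., Yannakakis, M.: On recognizing integer polyhedra. Combinatorica **10**, 107–109 (1990)
13. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
14. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
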